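# Matroid Multiway Partition: An 8/7 Query Lower Bound, Asymptotically Tight for Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matroid multiway partition (Matroid-MP), we are given a matroid and $k$ of its elements, called terminals. We must split the ground set into $k$ parts, each containing one terminal, so that the ranks of the parts have minimum sum. Matrix-MP is the special case whose elements are the rows of a given matrix. Bi, Chandrasekaran, and Joshi gave a $4/3$-approximation for all monotone submodular objectives, together with a lower bound of $10/9$ that covers neither of these two problems.

We prove that a $(8/7-\epsilon)$-approximation for Matroid-MP needs exponentially many rank queries. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we rule out the same factor in polynomial time for Matrix-MP, over the rationals and over every fixed finite field. For every fixed $g$, both bounds hold even if any $g$ non-terminals are independent. On such instances, we give a randomized polynomial-time $\frac87(1+\frac2g)$-approximation. Their approximation threshold therefore tends to exactly $8/7$ as $g$ grows.

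## 1 Introduction

Let $r:2^V\to\mathbb Z_{\ge0}$ be the rank function of a matroid on $n$ elements, and let $T\subseteq V$ be a set of $k$ terminals. A *multiway partition* is a partition $(V_t)_{t\in T}$ of $V$ with $t\in V_t$ for all $t\in T$. In Matroid-MP, the function $r$ is given by an oracle and we seek
$$\mathrm{OPT}:=\min\Big\{\sum_{t\in T}r(V_t):\ (V_t)_{t\in T}\text{ is a multiway partition}\Big\}.$$
In Matrix-MP, the elements are the rows of an explicit matrix and $r$ is linear rank. A randomized algorithm is an $\alpha$-approximation if its expected cost is at most $\alpha\cdot\mathrm{OPT}$.

We write $N:=V\setminus T$. An instance is *$g$-independent* if every set of at most $g$ non-terminals is independent, that is, if the restriction of the matroid to $N$ has girth greater than $g$. Circuits through terminals may be arbitrarily short.

**Motivations and Connections.** Matrix-MP and Matroid-MP are the first two applications with which Bi, Chandrasekaran, and Joshi [2] motivate monotone submodular multiway partition (Mono-Sub-MP), where $r$ is replaced by any non-negative monotone submodular function. Their $4/3$-approximation applies to both problems, but their $10/9$ lower bound does not. Each terminal in their hard instances is a large contracted set, whose value far exceeds that of a non-terminal.

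A terminal of a matroid has rank at most one, so a well-chosen part can save at most one unit on it. This might suggest that Matroid-MP is much easier than Mono-Sub-MP. We ask how far the factor $4/3$ can be lowered for matroids and matrices.

**Approximability.** Submodular multiway partition goes back to Zhao, Nagamochi, and Ibaraki [19]. Chekuri and Ene [5] approached it through the Lovász extension, and Ene, Vondrák, and Wu [8] showed that $2-2/k$ is the optimal factor for general submodular functions. Bérczi, Chandrasekaran, Király, and Szabo [1] summarize the bounds for restricted classes and treat terminals chosen under a matroid constraint.

We know of no earlier inapproximability factor for Matroid-MP or Matrix-MP. The closest results are the following.

- Without terminals, monotone submodular $k$-partition has query threshold $4/3$, by results of Santiago [15] and of Chandrasekaran and Wang [4]. The cheap solution in [15] makes singletons of a hidden set, so naming those singletons as terminals would reveal it.
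- Elmachtoub, Natura, and Neuwohner [7] convert symmetry gaps into lower bounds for matroid rank functions. They replicate every element, which here would turn each terminal into a large set.
- Dobzinski and Vondrák [6] convert symmetry gaps into computational hardness. Their method produces succinctly described functions, not matrices.

### 1.1 Results and Techniques

Our first result is unconditional. Although it concerns a special case of Mono-Sub-MP, its factor exceeds the $10/9$ of [2].

**Theorem 1.1.** *For every constant $\epsilon>0$, every randomized $(8/7-\epsilon)$-approximation for Matroid-MP makes $2^{\Omega(n)}$ rank queries in the worst case. This holds even on $(n/10)$-independent instances.*

We reduce from the problem of choosing one element from each of $m$ pairs so as to minimize the rank. Goel, Karande, Tripathi, and Wang [9], in their lower bound for submodular vertex cover, showed that few queries cannot distinguish optimum $m$ from optimum about $m/2$. Their argument uses the hidden-set method of [10, 17]. Our contribution is a gadget in which two terminals compete for a shared element. It enforces the choice within a pair at an additional cost of $3$ and reveals nothing about the right choice. The resulting ratio is $(3+1)/(3+\frac12)=8/7$.

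The same factor is hard when the whole matrix is visible.

**Theorem 1.2.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\mathbb F$ be $\mathbb Q$ or a fixed finite field. For all constants $\epsilon>0$ and $g$, Matrix-MP over $\mathbb F$ has no randomized polynomial-time $(8/7-\epsilon)$-approximation, even on $g$-independent instances.*

This covers real matrices and binary matroids. A proof of the Unique Games Conjecture has been announced [14]; we retain it as a hypothesis. For the reduction, we build a random matrix whose ranks track cuts in the double cover of a graph. The construction is modeled on the classical description of gammoids as contractions of transversal matroids (see [16]). A good partition then exposes an almost bipartite piece of the graph, and we remove such pieces repeatedly, following Trevisan's Max-Cut algorithm [18].

Our last result shows that no constant larger than $8/7$ can be proved with instances of arbitrarily large girth.

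**Theorem 1.3.** *For every fixed integer $g\ge2$, Matroid-MP on $g$-independent instances has a randomized polynomial-time $\frac87(1+\frac2g)$-approximation.*

We recast the problem as packing short circuits, with a penalty given by the dual matroid. We round a convex relaxation using a threshold from $[1/8,1]$ and resolve the remaining conflicts with exponential clocks. Truncated threshold intervals appear in [2, 5], and exponential clocks in [3]. The new step is a packing inequality, Lemma 2.7, that is tight on our gadget.

We do not determine the threshold for matroids with short circuits among the non-terminals. Table 1 collects the bounds.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Matroid-MP | $8/7$ (Thm 1.1) | $4/3$ [2] |
| Matrix-MP | $8/7$ (Thm 1.2) | $4/3$ [2] |
| Either problem, $g$-independent, $g$ fixed | $8/7$ (Thms 1.1, 1.2) | $\frac87(1+\frac2g)$ (Thm 1.3) |

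*Table 1. Lower bounds for Matroid-MP concern rank queries. Those for Matrix-MP use the assumptions of Theorem 1.2.*

## 2 Matroid Multiway Partition

We prove Theorem 1.1 in Section 2.1 and Theorem 1.3 in Section 2.2. A set $X$ *spans* an element $v$ if $r(X+v)=r(X)$. For a multiway partition, put $N_t:=V_t\cap N$. Both sections use the identity
$$\sum_{t\in T}r(V_t)=\sum_{t\in T}r(N_t)+\big|\{t\in T: N_t\text{ does not span }t\}\big|. \tag{1}$$

### 2.1 Inapproximability

A *paired matroid* is a matroid with rank function $\rho$ on a set $P=\{p_j^b: j\in[m],\ b\in\{0,1\}\}$. We call it $g$-independent if all sets of at most $g$ elements are independent. A *selection* is a set containing exactly one of $p_j^0,p_j^1$ for each $j$. Let $\tau(\rho)$ be the minimum rank of a selection.

#### 2.1.1 From Selections to Partitions

**Definition (two-line extension).** Let $S=\{s_j:j\in[m]\}$, $T=\{t_j^b:j\in[m],\ b\in\{0,1\}\}$, and $N=P\cup S$. A matroid with rank function $r$ on $N\cup T$ is a *two-line extension* of $\rho$ if the following hold for all $X\subseteq N$:

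- **(E1)** $r(X)=\rho(X\cap P)+|X\cap S|$.
- **(E2)** $X$ spans $t_j^b$ if and only if $s_j\in X$ and $X\cap P$ spans $p_j^b$.

Thus $t_j^0$ and $t_j^1$ lie on two lines that meet at $s_j$. The instance has $5m$ elements and $2m$ terminals. By (E1), it is $g$-independent whenever $\rho$ is.

**Proposition 2.1.** *Every paired matroid has a two-line extension whose rank queries can be answered with $\mathrm{poly}(m)$ queries to $\rho$. If $\rho$ is given by a matrix, then a matrix for a two-line extension over the same field can be constructed in polynomial time.*

*Proof.* Let $M_N$ be the matroid on $N$ defined by (E1). Put $\Gamma(v):=\{v\}$ for $v\in N$ and $\Gamma(t_j^b):=\{s_j,p_j^b\}$. Declare $Y\subseteq N\cup T$ independent if $(\Gamma(v))_{v\in Y}$ has a system of distinct representatives that is independent in $M_N$. This is the matroid induced by $M_N$ through a bipartite graph, and its rank is computable by matroid intersection (see [16]). It agrees with $M_N$ on $N$.

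Let $X\subseteq N$ and $t\in T$. If $X$ spans all of $\Gamma(t)$, then every possible representative for $X+t$ is spanned by $X$, so $X$ spans $t$. Otherwise, an element of $\Gamma(t)$ extends a basis of $X$, so $X$ does not span $t$. This gives (E2).

For a matrix, add $m$ new coordinates, let $s_j$ be the $j$th new unit vector, and set $t_j^b:=s_j+p_j^b$. The span of $X\subseteq N$ is the direct sum of the spans of $X\cap S$ and $X\cap P$, which gives (E1) and (E2). ∎

**Lemma 2.2.** *Consider a two-line extension of a $g$-independent paired matroid $\rho$.*

1. *We have $\mathrm{OPT}\le 3m+\tau(\rho)$.*
2. *From a multiway partition of cost $K$, we can find in polynomial time a selection of rank at most $K-3m+2m/g$.*

*Proof.* Let $R$ be a selection. For each $p_j^b\notin R$, form the part $\{t_j^b,s_j,p_j^b\}$, which has rank at most $2$. Make the other $m$ terminals singletons, and add $R$ to any one part. The cost is at most $3m+\rho(R)$, which proves the first statement.

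Now take a partition of cost $K$. Put $P_t:=V_t\cap P$, and write $p_t:=p_j^b$ for $t=t_j^b$. Let $J$ be the set of terminals $t$ spanned by $N_t$. By (1) and (E1),
$$K=\sum_{t\in T}\rho(P_t)+3m-|J|.$$
Let $J':=\{t\in J:|P_t|<g\}$. The sets $P_t$ are disjoint, so $|J\setminus J'|\le 2m/g$.

For $t\in J'$, the set $P_t\cup\{p_t\}$ is independent, while $P_t$ spans $p_t$ by (E2). Hence $p_t\in P_t$ and $\rho(P_t-p_t)=\rho(P_t)-1$. By subadditivity, the set $X:=P\setminus\{p_t:t\in J'\}$ satisfies
$$\rho(X)\le\sum_{t\in T}\rho(P_t)-|J'|\le K-3m+2m/g.$$
Only one part contains $s_j$, so by (E2) at most one of $t_j^0,t_j^1$ belongs to $J$. Therefore $X$ contains a selection. ∎

The next corollary is the source of the constant in both lower bounds.

**Corollary 2.3.** *Let $0<\epsilon<1/14$ and $g\ge2/\epsilon$. Let $\rho$ be a $g$-independent paired matroid with $\tau(\rho)\le(\frac12+\epsilon)m$. Running a $(\frac87-2\epsilon)$-approximation on a two-line extension of $\rho$ yields, with probability at least $\epsilon/2$, a selection of rank at most $(1-\epsilon)m$.*

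*Proof.* By Markov's inequality, with probability at least $\epsilon/2$ the cost is at most
$$\left(\tfrac87-\epsilon\right)\mathrm{OPT}\le\left(\tfrac87-\epsilon\right)\left(\tfrac72+\epsilon\right)m\le(4-2\epsilon)m.$$
Now apply the second statement of Lemma 2.2. ∎

#### 2.1.2 The Query Lower Bound

Fix $0<\epsilon<1/14$ and let $h:=\lfloor(\frac12+\epsilon)m\rfloor$. For a selection $R$, let $\rho_R$ be the rank function of the laminar matroid whose independent sets are
$$\{I\subseteq P:\ |I|\le m,\ |I\cap R|\le h\}.$$
It is $h$-independent, and $\tau(\rho_R)\le\rho_R(R)=h$. The following lemma is the argument of [9], included for completeness.

**Lemma 2.4.** *Let $R$ be a uniformly random selection. An algorithm making at most $q$ queries to $\rho_R$ returns a selection of rank less than $m$ with probability at most $(q+1)\exp(-2\epsilon^2m)$.*

*Proof.* Let $\rho_0(X):=\min\{|X|,m\}$. For a fixed set $X$, choose $X'\subseteq X$ of size $\rho_0(X)$. The variable $|X'\cap R|$ is a sum of $m$ independent $\{0,1\}$-valued variables and has mean at most $m/2$. By Hoeffding's inequality, it exceeds $h$ with probability at most $\exp(-2\epsilon^2m)$. Otherwise $X'$ is independent for $\rho_R$, and $\rho_R(X)=\rho_0(X)$.

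Fix the algorithm's random bits and run it on $\rho_0$. Its queries and output form at most $q+1$ sets that do not depend on $R$. If $\rho_R$ agrees with $\rho_0$ on all of them, then the run on $\rho_R$ is identical, and any selection it returns has rank $m$. A union bound completes the proof. ∎

*Proof of Theorem 1.1.* It suffices to consider a $(\frac87-2\epsilon)$-approximation with $0<\epsilon<1/14$. Let $m\ge4/\epsilon$ and $n=5m$, so that $h\ge m/2=n/10\ge2/\epsilon$. Suppose the algorithm makes at most $q$ queries on instances of size $n$.

By Proposition 2.1 and Corollary 2.3, for every $R$ we find a selection with $\rho_R$-rank less than $m$, with probability at least $\epsilon/2$, using $(q+1)\,\mathrm{poly}(m)$ queries. Lemma 2.4 gives $(q+1)\,\mathrm{poly}(m)\ge\frac\epsilon2\exp(2\epsilon^2m)$. Hence $q=2^{\Omega(n)}$. ∎

### 2.2 Approximation Algorithm

Fix a $g$-independent instance and put $d:=\lfloor g/2\rfloor$. Let $k'$ be the number of terminals that are not loops. Such a terminal is *short* if some set of at most $d$ non-terminals spans it.

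Suppose two such sets $X$ and $X'$ span a short terminal $t$. Their union is independent, so $(X\cup X')+t$ contains a unique circuit, and this circuit lies in both $X+t$ and $X'+t$. Hence there is a nonempty set $C_t\subseteq N$ that spans $t$ and is contained in every set of at most $d$ non-terminals spanning $t$. We can find all the sets $C_t$ with $n^{O(d)}$ queries.

A *packing* is a set $J$ of short terminals whose sets $C_t$ are pairwise disjoint. Write $C(J):=\bigcup_{t\in J}C_t$. Let
$$r^*(X):=|X|+r(N\setminus X)-r(N)$$
be the rank function of the dual of the restriction to $N$. Define
$$\Phi(J):=k'-|J|+|C(J)|+r(N\setminus C(J))=k'+r(N)-|J|+r^*(C(J)).$$

**Lemma 2.5.** *Every packing $J$ yields a multiway partition of cost at most $\Phi(J)$. Some packing has $\Phi(J)\le(1+2/g)\,\mathrm{OPT}$.*

*Proof.* Given $J$, form the part $C_t+t$ for each $t\in J$ and make the other terminals singletons. Add $N\setminus C(J)$ to any one part. The cost is at most $\Phi(J)$.

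Now take an optimal partition, and consider the non-loop terminals $t$ spanned by $N_t$. Let $J$ contain those with $|N_t|\le d$, and let $J'$ contain the others. For $t\in J'$ we have $r(N_t)\ge d+1\ge g/2$, so $|J'|\le 2\,\mathrm{OPT}/g$.

For $t\in J$, the set $N_t$ is independent and contains $C_t$. Thus $J$ is a packing, and $r(N_t)=|C_t|+r(N_t\setminus C_t)$ for $t\in J$. By (1) and subadditivity,
$$\mathrm{OPT}=\sum_{t\in T}r(N_t)+k'-|J|-|J'|\ge\Phi(J)-|J'|.\qquad∎$$

Let $\widehat{r^*}(y):=\int_0^1 r^*(\{v:y_v\ge\theta\})\,d\theta$ be the Lovász extension of $r^*$. It is convex and monotone. We use the following program, which has a variable $a_t$ for each short terminal:
$$
\begin{aligned}
\text{minimize}\quad & k'+r(N)-\sum_t a_t+\widehat{r^*}\Big(\sum_t a_t\mathbf 1_{C_t}\Big)\\
\text{subject to}\quad & \sum_{t:\,v\in C_t}a_t\le1\quad\forall v\in N,\qquad a\ge0.
\end{aligned}\tag{Pack-Rel}
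$$
The ellipsoid method solves it in polynomial time, with the matroid greedy algorithm as separation oracle. Its optimum $\mathrm{OPT}_{frac}$ is at most $\min_J\Phi(J)$. Two distinct short terminals are *neighbors* if their sets $C_t$ intersect.

**Algorithm 1 (Packing Rounding).**

1. Compute an optimal solution $a$ of (Pack-Rel), and let $A:=\{t:a_t>1/8\}$.
2. Put $y:=\sum_{t\in A}a_t\mathbf 1_{C_t}$, and put $\mu_t:=\min_{v\in C_t}y_v$ for $t\in A$.
3. Draw $\theta$ uniformly from $[1/8,1]$. Call $t\in A$ *alive* if $\mu_t\ge\theta$.
4. Give each alive terminal $t$ an independent exponential clock of rate $a_t$.
5. Let $J$ be the set of alive terminals whose clocks ring before those of all their alive neighbors. Return the partition given by the packing $J$.

**Theorem 2.6.** *Algorithm 1 satisfies $\mathbb E[\Phi(J)]\le\frac87\,\mathrm{OPT}_{frac}$.*

The main step is a lower bound on the size of $J$ that does not involve the matroid. Let $X:=\bigcup_{t\in A}C_t$.

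**Lemma 2.7.** *We have $7\,\mathbb E|J|\ge\sum_{t\in A}(8a_t-1)-|X|$.*

**Notation.** In the proof of this lemma, all terminals belong to $A$. Define the slack of $t$ as
$$\sigma_t:=\frac{7\Pr[t\in J]}{a_t}+\frac1{a_t}+\sum_{v\in C_t}\frac1{y_v}-8.$$
Since $\sum_t\sum_{v\in C_t}a_t/y_v=|X|$, the lemma states that $\sum_ta_t\sigma_t\ge0$.

For a fixed terminal $t$, abbreviate
$$a:=a_t,\qquad \mu:=\mu_t,\qquad q:=|C_t|-1,\qquad z:=q(1-a).$$
Note that $1/8<a\le\mu\le1$. Let $w(\theta)$ be the sum of $a_{t'}$ over the neighbors $t'$ of $t$ that are alive at threshold $\theta$. Then
$$\frac{7\Pr[t\in J]}{a}=8\int_{1/8}^{\mu}\frac{d\theta}{a+w(\theta)},\qquad a+w(\theta)\le a+\sum_{v\in C_t}(y_v-a)\le\mu+z. \tag{2}$$
We also have $\sum_{v\in C_t}1/y_v\ge1/\mu+q$. Therefore $\sigma_t\ge B$, where
$$B:=\frac{8\mu-1}{\mu+z}+\frac1a+\frac1\mu+q-8=\frac1a+\frac1\mu+q-\frac{1+8z}{\mu+z}. \tag{3}$$

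**Claim 2.8.** *The following bounds hold.*

1. *If $q\le6$, then $B\ge\frac1a-\frac83+\frac{q(4a-1)}3$.*
2. *If $q=1$, then $B\ge\frac{\delta}{1+\delta}$, where $\delta:=\mu-a$.*
3. *If $q=2$ and $a>\frac12$, then $aB\ge\frac{(2a-1)(7a-4)}{2-a}$.*

*Proof.* For the first bound, it suffices to show that $\frac{1+8z}{\mu+z}\le\frac1\mu+\frac{8+4z}3$. Clearing denominators turns this into
$$(8+4z)\mu^2+(4z^2-16z)\mu+3z\ge0.$$
The discriminant of this quadratic in $\mu$ is $16z(z-1)^2(z-6)$, which is non-positive because $0\le z\le6$.

For the second bound, we have $\mu+z=1+\delta$. Using $1/\mu\ge4(1-\mu)$ gives
$$\frac{1+\delta}\mu=1+\frac{1-a}\mu\ge1+4(1-a)(1-a-\delta).$$
Substituting in (3), we obtain
$$(1+\delta)B\ge\frac{(2a-1)^2(a+1)}a+\delta\Big(\frac1a+4a-3\Big)\ge\delta.$$

For the third bound, we have $\mu>1/2$ and $z<1$, so $(1+z/\mu)^2\le(1+2z)^2\le1+8z$. This says that $\partial B/\partial\mu\ge0$. Evaluating $B$ at $\mu=a$ gives the bound. ∎

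The third bound can be negative, so some terminals must borrow slack from their neighbors. Call $t$ *critical* if $|C_t|=3$ and $\frac12<a_t<\frac47$. In that case put $\eta_t:=a_t-\frac12$, so that $0<\eta_t<\frac1{14}$. Call $t$ *high* if $\mu_t>\frac12$. No two critical terminals are neighbors, since $y\le1$.

**Claim 2.9.** *Let $t$ be critical, and let $w_t^+$ be the sum of $a_{t'}$ over its high neighbors $t'$. Then $a_t\sigma_t\ge-\frac23\eta_tw_t^+$.*

*Proof.* Write $\eta:=\eta_t$, so that $z=1-2\eta$. By Claim 2.8(3),
$$aB\ge-\eta\,\frac{1-14\eta}{3/2-\eta}\ge-\frac23\eta z.$$
This proves the claim if $w_t^+\ge z$. Suppose that $w_t^+<z$. For $\theta\in(\frac12,a]$, only high terminals are alive. As $a+z\le\frac32$, on this interval we have
$$\frac1{a+w(\theta)}-\frac1{\mu+z}\ge\frac1{a+w_t^+}-\frac1{a+z}\ge\frac49(z-w_t^+).$$
Retaining this difference in the integral in (2) gives
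$$a\sigma_t\ge aB+8a\eta\cdot\frac49(z-w_t^+)\ge-\frac23\eta z+\frac23\eta(z-w_t^+)=-\frac23\eta w_t^+.\qquad∎$$

For a non-critical terminal $t$, let $\pi_t:=0$ if $t$ is not high. If $t$ is high, let $\pi_t:=\frac23\sum_{t'}\eta_{t'}$, where the sum is over its critical neighbors.

**Claim 2.10.** *Every non-critical terminal $t$ satisfies $\sigma_t\ge\pi_t$.*

*Proof.* Each element of $C_t$ lies in the set of at most one critical terminal. Hence $t$ has at most $q+1$ critical neighbors, and $\pi_t\le(q+1)/21$. Put $\zeta:=\max\{0,\frac12-a\}$. A critical neighbor $t'$ has $a+a_{t'}\le1$, so $\eta_{t'}\le\zeta$. One of two alternatives therefore holds:

- **(a)** There are at most $q$ critical neighbors, and $\pi_t\le\frac23q\zeta$.
- **(b)** There are $q+1$ critical neighbors. Their sets then cover $C_t$, so $\mu>a+\frac12$.

**Case 1.** Suppose $q=0$ or $q\ge7$. If $q=0$, then $B=1/a\ge1$. If $q\ge7$, the definition of $\sigma_t$ gives $\sigma_t\ge q-6$. Both bounds are at least $(q+1)/21$.

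**Case 2.** Suppose $3\le q\le6$. The bound of Claim 2.8(1) is linear in $q$. It equals $\frac1a+4a-\frac{11}3\ge\frac13$ at $q=3$, and $\frac1a+8a-\frac{14}3\ge4\sqrt2-\frac{14}3>\frac13$ at $q=6$. Hence $B\ge\frac13\ge\pi_t$.

**Case 3.** Suppose $q=1$. Claim 2.8(2) gives $B\ge0$, so we may assume that $t$ is high. Then $\delta\ge\zeta$, and $B\ge\zeta/(1+\zeta)\ge\frac23\zeta$. This settles (a). Under (b), we have $\delta>\frac12$, so $B\ge\frac13\ge\pi_t$.

**Case 4.** Suppose $q=2$ and $a\ge\frac47$. Then $\pi_t=0$, and $B\ge0$ by Claim 2.8(3).

**Case 5.** Suppose $q=2$ and $a\le\frac12$. Claim 2.8(1) gives
$$B\ge\frac{(1-2a)(3-4a)}{3a}\ge\frac43\zeta,$$
which settles (a). Under (b), we use that $(8\mu-1)/(\mu+z)$ increases with $\mu$ and that $1/\mu\ge1$. By (3),
$$B\ge\frac{8a+3}{5/2-a}+\frac1a-5\ge\frac{23a}4+\frac1a-\frac{35}8\ge\sqrt{23}-\frac{35}8>\frac17\ge\pi_t.$$
The second inequality follows from $8a+3-(\frac52-a)(\frac{23}4a+\frac58)=\frac{23}4(a-\frac12)^2$. ∎

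*Proof of Lemma 2.7.* Summing over pairs of a critical terminal and a high neighbor shows that
$$\sum_{t\text{ non-critical}}a_t\pi_t=\frac23\sum_{t\text{ critical}}\eta_tw_t^+.$$
Claims 2.9 and 2.10 now give $\sum_ta_t\sigma_t\ge0$. ∎

We can now bound the cost of the algorithm.

*Proof of Theorem 2.6.* At most $k'-|A|$ short terminals lie outside $A$, and each has $8a_t\le1$. Since $\widehat{r^*}$ is monotone,
$$8\,\mathrm{OPT}_{frac}\ge7k'+8r(N)-\sum_{t\in A}(8a_t-1)+8\,\widehat{r^*}(y). \tag{4}$$
Let $X_\theta:=\{v:y_v\ge\theta\}$. We always have $C(J)\subseteq X_\theta$, and $X_\theta=X$ for $0<\theta\le\frac18$. Moreover, $r^*(X)\ge|X|-r(N)$. Therefore
$$7\,\mathbb E[r^*(C(J))]\le8\int_{1/8}^1r^*(X_\theta)\,d\theta=8\,\widehat{r^*}(y)-r^*(X)\le8\,\widehat{r^*}(y)-|X|+r(N).$$
Substitute this bound and Lemma 2.7 into
$$7\,\mathbb E[\Phi(J)]=7k'+7r(N)-7\,\mathbb E|J|+7\,\mathbb E[r^*(C(J))].$$
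The terms $|X|$ cancel, and what remains is the right-hand side of (4). ∎

Theorem 1.3 follows from Lemma 2.5 and Theorem 2.6.

**Remark 2.11.** Theorem 2.6 is tight for every $g\ge4$. Take a two-line extension of the uniform matroid $\rho_0$ with $m\ge g$. Here $r^*(Y)=\min\{|Y\cap P|,m\}$, so every packing has $\Phi(J)=4m$. Setting every $a_t$ to $\frac12$ gives a solution of (Pack-Rel) of value $\frac72m$.

## 3 Matrix Multiway Partition

This section proves Theorem 1.2. The field $\mathbb F$ is $\mathbb Q$ or a fixed finite field, and graphs may have parallel edges. We use the following form of the Max-Cut hardness theorem of Khot, Kindler, Mossel, and O'Donnell [11], which rests on [12].

**Theorem 3.1** ([11, 12])**.** *Assume the Unique Games Conjecture. For every sufficiently small constant $\gamma>0$, it is NP-hard to distinguish the following two kinds of graphs: those in which some 2-coloring leaves at most a $\gamma$ fraction of the edges monochromatic, and those in which every 2-coloring leaves at least a $\sqrt\gamma/2$ fraction monochromatic.*

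We show that an algorithm beating $8/7$ would solve this problem.

**Theorem 3.2.** *Fix $0<\gamma<\epsilon<1/14$ and an integer $g\ge2/\epsilon$. Suppose that Matrix-MP over $\mathbb F$ has a randomized polynomial-time $(\frac87-2\epsilon)$-approximation on $g$-independent instances. Then there is a randomized polynomial-time algorithm with the following guarantee. If a graph has a 2-coloring with monochromatic fraction at most $\gamma$, then with probability at least $2/3$ the algorithm finds one with monochromatic fraction at most $\frac\gamma\epsilon\big(5+4\ln\frac1\gamma\big)$.*

For small $\gamma$, the last quantity is below $\sqrt\gamma/2$. Increasing $g$ only shrinks the class of instances, so Theorems 3.1 and 3.2 imply Theorem 1.2. It remains to prove Theorem 3.2.

### 3.1 A Paired Matroid from a Graph

Let $H=(W,E)$ be a graph with $e\ge1$ edges and no isolated vertices. Its *double cover* has vertex set $W\times\{0,1\}$, whose members we call *literals*. Each edge $uv\in E$ gives two edges of the double cover, one joining $(u,0)$ to $(v,1)$ and one joining $(u,1)$ to $(v,0)$.

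Let $\nu:=2|W|$ be the number of literals. For a set $Q$ of literals, let $\mathrm{vol}(Q)$ be the sum of their degrees, and let $\partial(Q)$ be the number of edges of the double cover leaving $Q$.

The construction has two positive integer parameters $c$ and $\Delta$. Put $L:=2\nu\Delta$ and $m:=4eL$. Each literal $(u,b)$ gets its own *block* of $(c+1)L\deg(u)$ coordinates. A random vector *on* a set of blocks has independent uniform $\{0,1\}$ entries in those blocks and zeros elsewhere. We draw the following vectors independently.

- **Pairs.** For each $u\in W$, draw $2L\deg(u)$ pairs. Each pair has one vector on the block of $(u,0)$ and one on the block of $(u,1)$. This gives $m$ pairs, which form the family $P$.
- **Links.** For each edge of the double cover, draw $2cL$ vectors on the blocks of its two ends. They form the family $Z$.

The paired matroid is
$$\rho(X):=\mathrm{rank}(X\cup Z)-\mathrm{rank}(Z)\qquad(X\subseteq P).$$
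It is represented by the images of $P$ modulo the span of $Z$, which Gaussian elimination computes in polynomial time.

Let $\dim(Q)$ be the number of coordinates in the blocks of $Q$, and let $Z(Q)$ consist of the links of edges with both ends in $Q$. There are $(\mathrm{vol}(Q)-\partial(Q))/2$ such edges. Hence
$$\dim(Q)-|Z(Q)|=L\big(\mathrm{vol}(Q)+c\,\partial(Q)\big). \tag{5}$$

Call $Y\subseteq P\cup Z$ *assignable* if each of its vectors can be assigned to one of the blocks on which it was drawn, so that no block receives more vectors than it has coordinates. The family $Z$ is assignable: split the links of each edge equally between its ends. This leaves room for $L\deg(u)$ further vectors in the block of $(u,b)$.

**Lemma 3.3.** *Suppose that $\Delta\ge32(c+2)e\nu$ and that $\Delta$ exceeds a suitable constant depending on $g$. With probability at least $1/2$, both of the following hold:*

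- **(R1)** *Every assignable family $Y$ has rank at least $|Y|-L/2$.*
- **(R2)** *The paired matroid $\rho$ is $g$-independent.*

*Proof.* We use an observation due to Odlyzko [13]: a uniform $\{0,1\}$-vector lies in a fixed affine subspace of codimension $i$ with probability at most $2^{-i}$. This holds over any field, because on such a subspace some $i$ coordinates are determined by the others.

Fix $Y$ and a valid assignment. Let $Y_\ell$ be the vectors assigned to block $\ell$, and let $D_\ell$ be the matrix of their entries in that block. Condition on all entries outside the matrices $D_\ell$, and expose these matrices one at a time.

We maintain a nonsingular submatrix $A_0$, initially empty, using only rows and columns of the blocks already processed. Adding the rows $Y_\ell$ and the columns of block $\ell$ produces a matrix with
$$\mathrm{rank}\begin{pmatrix}A_0&A_1\\A_2&D_\ell\end{pmatrix}=\mathrm{rank}(A_0)+\mathrm{rank}(D_\ell-A_2A_0^{-1}A_1).$$
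We then replace $A_0$ by a largest nonsingular submatrix of this matrix.

The term $A_2A_0^{-1}A_1$ is fixed before $D_\ell$ is exposed. Suppose the rank increases by at most $|Y_\ell|-\Delta$. Then some $\Delta$ rows of $D_\ell-A_2A_0^{-1}A_1$ lie in the span of its other rows. That span has codimension at least $\Delta$, since the block has at least $|Y_\ell|$ coordinates. This event therefore has probability at most $2^{|Y_\ell|}2^{-\Delta^2}$. If it occurs for no block, then $\mathrm{rank}(Y)\ge|Y|-\nu\Delta=|Y|-L/2$.

There are $(c+2)m$ vectors in total, so there are at most $3^{(c+2)m}$ choices of $Y$ and its assignment. Since $m=8e\nu\Delta$, property (R1) fails with probability at most
$$\nu\,6^{(c+2)m}\,2^{-\Delta^2}\le\nu\,2^{-\Delta^2/4}\le\tfrac14.$$

Let $\mathcal E$ be the event that, within the coordinate space of each block, the vectors spanned by $Z$ form a subspace of codimension at least $L/2$. This event depends only on $Z$. It is implied by (R1), because $Z$ together with $L$ pair vectors from one block is assignable.

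Condition on any $Z$ satisfying $\mathcal E$. A fixed pair vector lies in the span of $Z$ and at most $g-1$ other fixed pair vectors with probability at most $2^{g-L/2}$. So (R2) fails with conditional probability at most $(2m)^g2^{g-L/2}$. Since $m\le4L^2$, this is at most $1/4$ once $L$ is large enough in terms of $g$. ∎

### 3.2 Inapproximability

The next two lemmas relate colorings of $H$ to selections of small rank.

**Lemma 3.4.** *Assume (R1). If $H$ has a 2-coloring with $f$ monochromatic edges, then $\tau(\rho)\le m/2+2cLf+L/2$.*

*Proof.* Let $\chi$ be the coloring, and put $Q:=\{(u,\chi(u)):u\in W\}$. Then $\mathrm{vol}(Q)=2e$ and $\partial(Q)=2f$. The pair vectors on the blocks of $Q$ form a selection $X$. Both $X$ and $Z(Q)$ lie in the coordinate space of these blocks, so
$$\rho(X)\le\dim(Q)-\mathrm{rank}(Z(Q))\le\dim(Q)-|Z(Q)|+L/2.$$
The lemma follows from (5). ∎

Given $U\subseteq W$ and a 2-coloring of $U$, call an edge *bad* if it has exactly one end in $U$, or if it is monochromatic with both ends in $U$.

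**Lemma 3.5.** *Assume (R1). Given a selection $X$ with $\rho(X)<m-L/2$, we can find in polynomial time a nonempty set $U\subseteq W$ and a 2-coloring of $U$ for which at most a $2/c$ fraction of the edges meeting $U$ are bad.*

*Proof.* By (R1), every assignable subfamily of $X\cup Z$ has size at most
$$\mathrm{rank}(X\cup Z)+L/2<m+|Z|.$$
Let $X(Q)$ denote the vectors of $X$ drawn on blocks of $Q$. By the max-flow min-cut theorem, the largest size of an assignable subfamily equals
$$\min_Q\big\{\dim(Q)+|Z\setminus Z(Q)|+|X\setminus X(Q)|\big\}.$$
Compute a minimizer $Q$. By (5), it satisfies
$$L\,\mathrm{vol}(Q)+|X\setminus X(Q)|+cL\,\partial(Q)<m. \tag{6}$$

Let $U$ be the set of vertices with exactly one literal in $Q$, and give $u\in U$ the color $b$ for which $(u,b)\in Q$. Consider the contribution of a vertex $u$ to the first two terms of (6).

- If both literals of $u$ are in $Q$, it contributes $2L\deg(u)$ to the first term.
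- If neither is, it contributes $2L\deg(u)$ to the second term, since $X$ is a selection.
- If $u\in U$, it contributes at least $L\deg(u)$.

As $m=\sum_{u\in W}2L\deg(u)$, inequality (6) implies
$$c\,\partial(Q)<\sum_{u\in U}\deg(u).$$
In particular, $U$ is nonempty. Every bad edge has a copy in the double cover that leaves $Q$, so there are at most $\partial(Q)$ bad edges. Finally, $\sum_{u\in U}\deg(u)$ is at most twice the number of edges meeting $U$. ∎

We finish by applying Lemma 3.5 repeatedly.

*Proof of Theorem 3.2.* Let the input graph have $e_0$ edges. We may assume that $\gamma e_0\ge1$, since graphs with boundedly many edges can be solved exactly.

We color the graph in rounds. At the start of a round, let $H$ be the subgraph induced by the uncolored vertices, after coloring its isolated vertices arbitrarily. Let $e$ be its number of edges. If $e<\gamma e_0/\epsilon$, color $H$ arbitrarily and stop. Otherwise put
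$$c:=\Big\lfloor\frac{\epsilon e}{\gamma e_0}\Big\rfloor\ge\frac{\epsilon e}{2\gamma e_0},$$
and construct $\rho$ with the smallest $\Delta$ allowed by Lemma 3.3. The construction has polynomial size.

Suppose (R1) and (R2) hold. The graph $H$ has a 2-coloring with $f\le\gamma e_0$ monochromatic edges, so $2cLf\le\epsilon m/2$. Since $e\ge1/\epsilon$, we also have $L/2=m/(8e)\le\epsilon m/8$. Lemma 3.4 gives $\tau(\rho)\le(\frac12+\epsilon)m$.

Run the assumed algorithm on the matrix from Proposition 2.1, stopping it if it exceeds its time bound. By Corollary 2.3, with probability at least $\epsilon/2$ we obtain a selection of rank at most $(1-\epsilon)m<m-L/2$. Lemma 3.5 then supplies a set $U$ and its coloring, and we color $U$ accordingly.

One trial thus succeeds with probability at least $\epsilon/4$, and the conclusion of Lemma 3.5 can be checked directly. Each round removes an edge, so there are at most $e_0$ rounds. With $O(\epsilon^{-1}\log e_0)$ trials per round, all rounds succeed with probability at least $2/3$.

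It remains to count monochromatic edges. A round that reduces the number of edges from $e$ to $e'$ has at most
$$\frac{2(e-e')}c\le\frac{4\gamma e_0}\epsilon\cdot\frac{e-e'}e$$
bad edges. In the last round that colors a set $U$, we use $(e-e')/e\le1$. In every earlier round, $e'\ge\gamma e_0$ and $(e-e')/e\le\ln(e/e')$. These fractions therefore sum to at most $1+\ln(1/\gamma)$.

An edge that ends up monochromatic was either bad in the round that removed it, or was among the fewer than $\gamma e_0/\epsilon$ edges left at the end. The number of such edges is at most $\frac{\gamma e_0}\epsilon\big(5+4\ln\frac1\gamma\big)$. ∎
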